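\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\re}{Re}

\title{A direct proof of the transform formulas for reflected autoregressive processes with dependencies and rational tails}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Several queues with dependent interarrival and service times obey $W_{n+1}=[V_nW_n+Y_n]^+$ with i.i.d.\ pairs $(V_n,Y_n)$. Dimitriou and Fiems expressed their waiting time transforms as series of products, mostly by solving a Wiener--Hopf problem for each model. We give one proof, which consists of an elementary integral and an iteration. We assume that, given $V$, the left tail of $Y$ has a rational transform if $V\ge0$, and the right tail has one if $V<0$, with a fixed denominator. The transient formula allows any real $V$. The stationary formula holds for any stationary solution when $0\le V\le1$ and $P(V=1)<1$. The series are valid on the imaginary axis and, if $V<1$, at every point of the right half-plane whose iterates stay away from the poles. A separate argument gives a nonsingular linear system for the unknown constants.
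\end{abstract}

\section{Introduction}
We are concerned with the recursion
\begin{equation}\label{rec}
W_{n+1}=[V_nW_n+Y_n]^+,\qquad n=0,1,\ldots,\qquad W_0=w\ge0,
\end{equation}
where $x^+=\max(x,0)$ and the $(V_n,Y_n)$ are independent copies of a real pair $(V,Y)$. In a queue, $Y_n=B_n-A_n$ is a service time minus an interarrival time. Since $V$ and $Y$ may be dependent, \eqref{rec} includes recursions with several branches, such as the threshold model
\begin{equation}\label{thr}
W_{n+1}=\begin{cases}[a_0W_n+B_n-J^{(0)}_n]^+,&B_n<T_n,\\[2pt] [a_1W_n+T_n-J^{(1)}_n]^+,&B_n\ge T_n.\end{cases}
\end{equation}
All four real-valued recursions (1)--(4) of Dimitriou and Fiems \cite{DF} are of this kind.

The main result of \cite{DF} is derived there model by model, and is not stated as a numbered theorem. It represents $Z_w(r,s):=\sum_{n\ge0}r^nE(e^{-sW_n})$, and its stationary counterpart, as a series of products of known transforms. For $V\equiv a\in(0,1)$ it reads
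\begin{equation}\label{const}
Z_w(r,s)=\sum_{n=0}^\infty r^n\Big(e^{-a^nsw}+\frac{C(r,a^ns)}{D(a^ns)}\Big)\prod_{i=0}^{n-1}K(a^is).
\end{equation}
Here $K(s)$ continues $E(e^{-sY})$, the polynomial $D$ collects its poles in the right half-plane, and the coefficients of the polynomial $C(r,\cdot)$ satisfy a finite linear system. Our aim is a short proof of this result for all these recursions at once.

Boxma, Mandjes and Reed \cite{BMR} treated constant $V$ by a Wiener--Hopf argument followed by an iteration. Their method was carried over to negative multipliers in \cite{BLMP}, to multipliers with finitely many values in \cite{ABR}, and to multipliers in $(-\infty,1]$ by Huang \cite{H}. Semi-linear dependence was studied in \cite{BM}. For general rational transforms, one separates two functions that are analytic in opposite half-planes, bounds their growth, and applies Liouville's theorem. This is the route taken in \cite{DF}, and also in the recent Markov-modulated extension \cite[Section 3]{D}.

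Closest to our proof are the direct calculations for exponential or hyperexponential times in \cite[Section 5]{BLMP}, \cite[Section 2.1.3]{DF} and, for $V=\pm1$, \cite[Theorem 4]{D}. They rest on the lack of memory. Its familiar extension, that a phase-type jump has a phase-type overshoot, was applied to autoregressive passage times in \cite{C}. We take the iteration from \cite{BMR}, and its form as an average over products of multipliers from \cite{H}.

Our point is that the direct calculation covers the whole rational class, for both signs of $V$, if one integrates the \emph{tail} of $Y$ given $V$. A single antiderivative then gives the functional equation together with the equations for its constants. There is no boundary value problem and no use of Liouville's theorem. One bound replaces the recursions for path weights and their convergence proofs, and the apparent singularities need no inspection.

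Section \ref{main} is the complete proof, under the tail assumption (A) stated there. Section \ref{models} checks (A) for the models of \cite{DF}. In four of them it has to be added to the printed hypotheses; see Remark \ref{need}. Section \ref{unique} is a supplement on unique solvability, which is not proved in \cite{DF}. We do not treat the further models of \cite[Sections 3, 7.1 and 8]{DF}, including the integer-valued ones, which are in general not of the form \eqref{rec}.

\section{Autoregressive queues with rational tails}\label{main}
\subsection{Model description}
Fix $D(s)=\prod_j(s-t_j)^{m_j}$ of degree $d$, with distinct $t_j$ off the imaginary axis. Let $u(y)$ be the column vector of the $d$ functions $y^ke^{t_jy}/k!$, $0\le k<m_j$. Then $u(y)=e^{y\Lambda}u(0)$, where $\Lambda$ has one Jordan block for each $t_j$. Put
\[
\rho(s):=s(sI-\Lambda)^{-1}u(0),\qquad\text{with entries }\frac{s}{(s-t_j)^{k+1}}.
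\]
For simple zeros, $\Lambda=\mathrm{diag}(t_j)$, $u_j(y)=e^{t_jy}$ and $\rho_j(s)=s/(s-t_j)$.

\medskip\noindent\textbf{Assumption (A).} There is a bounded measurable row vector $\alpha(v)$ such that
\[
\begin{aligned}
P(Y\le y\mid V=v)&=\alpha(v)u(y)&&\text{for }v\ge0,\ y<0,\\
P(Y>y\mid V=v)&=-\alpha(v)u(y)&&\text{for }v<0,\ y>0.
\end{aligned}
\]
Only decaying exponentials are used: $\alpha(v)$ is supported on the blocks with $\re t_j>0$ if $v\ge0$, and on those with $\re t_j<0$ if $v<0$.

\medskip
Nothing is assumed about the opposite tail. Write $q:=P(V<0)$ and
\[
h(x):=E\big(\alpha(V)e^{-xV\Lambda}\big),\qquad x\ge0.
\]
By the support condition, $h$ is bounded. For $\re s\ge0$ with $D(s)\ne0$, let
\begin{equation}\label{K}
K(v,s):=E(e^{-sY^+}\mid V=v)-\alpha(v)\rho(s)\quad(v\ge0),\qquad K(v,s):=0\quad(v<0).
\end{equation}

\subsection{A single transition}
Let $\re s\ge0$ and $D(s)\neq0$. By the definition of $\rho$,
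\begin{equation}\label{anti}
se^{-sy}u(y)=-\frac{d}{dy}\Big(e^{-sy}e^{y\Lambda}\rho(s)\Big).
\end{equation}
Also, as one sees by evaluating the integrals,
\[
e^{-s[z+Y]^+}=\begin{cases}
e^{-sz}\Big(e^{-sY^+}+\displaystyle\int_{-z}^0se^{-sy}1(Y\le y)\,dy\Big),&z\ge0,\\[10pt]
1-e^{-sz}\displaystyle\int_{-z}^\infty se^{-sy}1(Y>y)\,dy,&z\le0.
\end{cases}
\]
Set $z=vx$ with $x\ge0$, and take expectations given $V=v$, using the first line if $v\ge0$ and the second if $v<0$. Each integral involves only the tail specified in (A), so \eqref{anti} evaluates it. The two results are
\[
K(v,s)e^{-svx}+\alpha(v)e^{-xv\Lambda}\rho(s)\qquad\text{and}\qquad 1+\alpha(v)e^{-xv\Lambda}\rho(s).
\]
Averaging over $v$ gives
\begin{equation}\label{step}
E\big(e^{-s[Vx+Y]^+}\big)=E\big(K(V,s)e^{-sV^+x}\big)+q+h(x)\rho(s),\qquad x\ge0.
\end{equation}

In the same way, $e^{-sY}=e^{-sY^+}+\int_{-\infty}^0se^{-sy}1(Y\le y)\,dy$ gives $K(v,s)=E(e^{-sY}\mid V=v)$ for $v\ge0$, as long as $\re s$ is smaller than every positive $\re t_j$. Thus $K$ is the usual continuation of this transform, and $|K|\le1$ on the imaginary axis.

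\subsection{Transient analysis}
Let $|r|<1$. Put $x=W_n$ in \eqref{step}, take expectations, multiply by $r^{n+1}$ and sum over $n$. This gives
\begin{equation}\label{fe}
Z_w(r,s)=rE\big(K(V,s)Z_w(r,V^+s)\big)+L_w(r,s),\qquad L_w(r,s):=e^{-sw}+\frac{rq}{1-r}+c(r)\rho(s),
\end{equation}
with the row vector
\begin{equation}\label{c}
c(r)=r\sum_{n\ge0}r^nE\,h(W_n);\qquad\text{for simple zeros, }\ c_j(r)=rE\big(\alpha_j(V)Z_w(r,t_jV)\big).
\end{equation}
The last integrand is read as $0$ where $\alpha_j(V)=0$. At a multiple zero, derivatives of $t\mapsto Z_w(r,tV)$ at $t_j$ appear as well.

To iterate \eqref{fe}, put
\[
R_n:=\prod_{i=0}^{n-1}V_i^+,\qquad \Phi_n(s):=\prod_{i=0}^{n-1}K(V_i,R_is),\qquad R_0=\Phi_0=1.
\]
Call a point $s$ with $\re s\ge0$ \emph{regular} if either
\begin{itemize}
\item[(i)] $\re s=0$, or
\item[(ii)] $V<1$ a.s., and for some $\varepsilon>0$ we have $|R_ns-t_j|\ge\varepsilon$ a.s.\ for all $n,j$.
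\end{itemize}
For regular $s$, induction and the independence of the $V_i$ give
\begin{equation}\label{iter}
Z_w(r,s)=\sum_{k=0}^{n-1}r^kE\big(\Phi_k(s)L_w(r,R_ks)\big)+r^nE\big(\Phi_n(s)Z_w(r,R_ns)\big).
\end{equation}
The values of $L_w$ and $Z_w$ that occur here are uniformly bounded. To let $n\to\infty$, it therefore suffices to dominate all the $\Phi_n(s)$ by one integrable random variable.

In case (i), $|\Phi_n(s)|\le1$. In case (ii), $\rho(R_is)=O(R_i)$ uniformly, so by \eqref{K} there is a constant $\theta>0$ with
\begin{equation}\label{bound}
|\Phi_n(s)|\le\Psi_n:=\prod_{i=0}^{n-1}(1+\theta R_i)\le\Psi_\infty .
\end{equation}
If $V\le a$ for some $a\in(0,1)$, then $\Psi_\infty\le e^{\theta/(1-a)}$. In general, put $\omega_m:=E((V^+)^m)$, so that $\omega_m<1$ and $\omega_m\to0$. For $i_1<\dots<i_m$ we have $E(R_{i_1}\cdots R_{i_m})=\omega_m^{i_1}\omega_{m-1}^{i_2-i_1}\cdots\omega_1^{i_m-i_{m-1}}$. Multiplying out the product and summing these geometric series gives
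\[
E\Psi_\infty=1+\sum_{m\ge1}\frac{\theta^m\,\omega_1\cdots\omega_{m-1}}{(1-\omega_1)\cdots(1-\omega_m)},
\]
which is finite by the ratio test. We have proved the following.

\begin{theorem}\label{T1}
Assume (A) and $|r|<1$. Then \eqref{fe} holds for $\re s\ge0$, $D(s)\ne0$, with constants satisfying \eqref{c}. At every regular $s$,
\begin{equation}\label{sol}
Z_w(r,s)=\sum_{n=0}^\infty r^nE\Big(L_w(r,R_ns)\prod_{i=0}^{n-1}K(V_i,R_is)\Big),
\end{equation}
and the series converges absolutely.
\end{theorem}

\begin{remark}\label{reg}
In the notation of \eqref{const}, $L_w(r,s)=e^{-sw}+C(r,s)/D(s)$, with $\deg C\le d$ and $C(r,0)=D(0)rq/(1-r)$.

If $V<1$, every non-regular point lies on one of the rays $\{xt_j:x\ge1\}$, and $Z_w$ is obtained there by continuity. If moreover $V^+$ has finitely many values, the non-regular points form the discrete set of quotients of a $t_j$ with $\re t_j>0$ by products of the nonzero values. These singularities of \eqref{sol} are removable, because the sum equals $Z_w(r,s)$, which is analytic for $\re s>0$.

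Some restriction on $s$ is inherent in the formula. For $V$ uniform on $(0,1)$ and $D(s)=s-\delta$ with $\delta>0$, the term $n=1$ contains $\int_0^1\rho(vs)\,dv$, which diverges for real $s\ge\delta$.
\end{remark}

\subsection{Stationary analysis}
Suppose that $0\le V\le1$ and $P(V=1)<1$. Then $ER_n=(EV)^n$, and $R_n\downarrow0$ a.s. Let $W$ be a stationary solution, so that $W$ is independent of $(V,Y)$ and distributed as $[VW+Y]^+$. Put $Z(s):=E(e^{-sW})$. Taking $x=W$ in \eqref{step} gives
\begin{equation}\label{sfe}
Z(s)=E\big(K(V,s)Z(Vs)\big)+c\rho(s),\qquad c=E\,h(W).
\end{equation}
For simple zeros, $c_j=E(\alpha_j(V)Z(t_jV))$.

Hence \eqref{iter} holds with $r=1$, and with $Z$ and $c\rho$ in place of $Z_w$ and $L_w$. Since $\rho(R_ks)=O(R_k)$, its sum converges absolutely: use $\sum_k ER_k<\infty$ in case (i), and the telescoping identity $\sum_k\theta R_k\Psi_k=\Psi_\infty-1$ in case (ii). The last term of \eqref{iter} therefore has a limit. By dominated convergence, replacing $Z(R_ns)$ by $Z(0)=1$ does not change that limit. This proves the stationary formula.

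\begin{theorem}\label{T2}
Assume (A), $0\le V\le1$ and $P(V=1)<1$. The transform of any stationary solution satisfies \eqref{sfe} for $\re s\ge0$, $D(s)\ne0$. At every regular $s$,
\begin{equation}\label{ssol}
Z(s)=\lim_{n\to\infty}E\Phi_n(s)+\sum_{n=0}^\infty E\big(\Phi_n(s)\,c\rho(R_ns)\big).
\end{equation}
\end{theorem}

\begin{remark}
If in addition $E\log(1+Y^+)<\infty$, a stationary solution exists, by Loynes' reversal argument \cite{L}. Indeed, $S_n:=\sum_{i<n}R_iY_i$ converges a.s., since by Borel--Cantelli $R_n$ decays geometrically and $|Y_n|$ grows subexponentially. Reversing the first $n$ pairs shows that $W_n$ is distributed as $\max(S_0,\ldots,S_{n-1},S_n+R_nw)$. So for every $w$ it converges in law to $W=\sup_nS_n$, which is stationary.
\end{remark}

\subsection{The case of an atom at one}\label{atom}
Let $V\le1$ and $p:=P(V=1)\in(0,1)$. The theorems apply as they stand on the imaginary axis. In \cite[Sections 4.1.2 and 6]{DF} the term with $V=1$ is first moved to the left-hand side, and that form follows in the same way. Take $r\in[0,1)$, or $r=1$ in the setting of Theorem \ref{T2}, and put
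\[
\kappa(s):=\frac{1-rp}{1-rpK(1,s)},\qquad r':=\frac{r(1-p)}{1-rp}\le r .
\]
With $L=L_w$ or $L=c\rho$, equations \eqref{fe} and \eqref{sfe} become
\[
Z(s)=r'E\big(\kappa(s)K(V,s)Z(V^+s)\mid V<1\big)+\frac{\kappa(s)L(s)}{1-rp}.
\]
Now draw the $V_i$ from the law of $V$ given $V<1$. On the imaginary axis $|\kappa|\le1$. In case (ii), require the points $R_ns$ to stay away also from the zeros of $1-rpK(1,\cdot)$. Then $\kappa$ is bounded at these points, and $|K(1,z)|\le1+O(|z|)$ near $0$ gives $|\kappa(R_ns)|\le1+O(R_n)$. So \eqref{bound} persists, and \eqref{sol}, \eqref{ssol} hold with $r'$, $\kappa K$ and $\kappa L/(1-rp)$ in place of $r$, $K$ and $L$.

The additional equations for $c$ in \cite[Section 6]{DF} are \eqref{fe} at the zeros of $1-rpK(1,\cdot)$. We need not count these zeros, because Section \ref{unique} determines $c$ without them.

\section{Proportional, threshold-type and mixed dependence}\label{models}
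Assumption (A) holds whenever the law of $(V,Y)$ is a finite mixture of branches, in each of which $V$ and $Y$ are independent and one of the following applies:
\begin{itemize}
\item[(a)] $V\ge0$ and $Y=U-J$;
\item[(b)] $V<0$ and $Y=J-U$;
\item[(c)] $E(e^{-sY})$ is rational on the imaginary axis.
\end{itemize}
Here $U,J\ge0$ are independent, $U$ is arbitrary, and $J$ has a rational transform ($J=0$ is allowed).

Indeed, in (c) partial fractions show that both tails of $Y$ are exponential polynomials. In (a) they give a row vector $\xi$ with $P(J\ge-y)=\xi u(y)$ for $y<0$, whence
\[
P(U-J\le y)=E\big(\xi u(y-U)\big)=E\big(\xi e^{-U\Lambda}\big)u(y).
\]
Case (b) is the mirror image. For a mixture, take a common $D$ and weight the branches by their conditional probabilities given $V=v$.

\subsection{Proportional dependence with an additive delay}
In \cite[Section 2.1]{DF}, $V\equiv a\in(0,1)$ and $Y=(1-G)B-J$, where $G,B,J$ are independent, $P(G=\beta_i)=p_i$ and $J\sim\exp(\delta)$. If $B\sim\exp(\mu)$, then (c) applies, with
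\[
K(s)=\frac{\delta}{\delta-s}\sum_i\frac{p_i\mu}{\mu+(1-\beta_i)s},\qquad D(s)=(s-\delta)\prod_{\beta_i>1}\Big(s-\frac{\mu}{\beta_i-1}\Big).
\]
Theorem \ref{T1} gives \eqref{const}, which is \cite[(12)]{DF}. At a simple zero $t_j$, the residues of $K$ and $L_w$ are $-\alpha_jt_j$ and $c_jt_j$. So \eqref{c} says that
\[
C(r,t_j)=-r\,(DK)(t_j)\,Z_w(r,at_j),\qquad j=1,\ldots,d,
\]
which is \cite[(10)]{DF}. If the points $at_j$ are regular, inserting \eqref{const} yields the linear system of that paper. Because of the factor $r$ on the right, it determines the Taylor coefficients of $C$ in $r$ one after another.

If all $\beta_i<1$, then (a) applies for arbitrary $B$. With $\varphi(s):=E(e^{-s(1-G)B})$ we have $D(s)=s-\delta$, $\alpha=\varphi(\delta)$ and $K(s)=\delta\varphi(s)/(\delta-s)$. Theorem \ref{T2} becomes
\[
Z(s)=\prod_{i=0}^\infty K(a^is)-\varphi(\delta)Z(a\delta)\sum_{n=0}^\infty\frac{a^ns}{\delta-a^ns}\prod_{i=0}^{n-1}K(a^is).
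\]
At $s=a\delta$ the sum is positive, so we can solve for $Z(a\delta)$ and obtain \cite[(17)]{DF}.

\begin{remark}
If $B$ is exponential and some $\beta_i>1$, then \eqref{ssol} has $d\ge2$ constants. The formula in \cite[Section 2.1.2]{DF} keeps only one and needs this correction, since it would give $Z$ a pole at $\mu/(\beta_i-1)$.
\end{remark}

\subsection{Threshold-type dependence}
In \eqref{thr}, let $J^{(k)}\sim\exp(\lambda_k)$ and $a_k\in(0,1]$. Both branches are of type (a), with $D(s)=(s-\lambda_0)(s-\lambda_1)$, and
\[
E\big(K(V,s)Z(Vs)\big)=\frac{\lambda_0E(e^{-sB};B<T)}{\lambda_0-s}Z(a_0s)+\frac{\lambda_1E(e^{-sT};B\ge T)}{\lambda_1-s}Z(a_1s).
\]
The weight $K_{k,n-k}(s)$, defined recursively in \cite[Section 4.1]{DF}, is the contribution to $E\Phi_n(s)$ of the sequences that use the first branch $k$ times. Grouping \eqref{sol} and \eqref{ssol} by $k$ gives the formulas of that section. Time starts there at $n=1$, which multiplies $Z_w$ by $r$.

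\subsection{The remaining models}
The other models of the form \eqref{rec} are checked by inspection.
\begin{center}
\begin{tabular}{lll}
\hline
Sections of \cite{DF}&Model&Types\\
\hline
2.2, 2.3&subtracting delay; dependence on system time&(a)\\
4.2&threshold with proportional dependence&(a)\\
5.1, 5.2&uniform multiplier&(a)\\
5.3, 5.5, 6.1&uniform or mixed multiplier, rational $Y$&(c)\\
4.3$^*$, 5.4$^*$&positive and negative branches&(a), (b)\\
6$^*$&threshold with an atom at one&(a), (b), (c)\\
7$^*$&general dependence on the service time&(a) or (c)\\
\hline
\end{tabular}
\end{center}
For $V$ uniform on $(0,1)$ and independent of $Y$, the expectation in \eqref{fe} is $K(s)s^{-1}\int_0^sZ_w(r,z)\,dz$. So \eqref{fe} is the first-order differential equation at which \cite[Sections 5.1, 5.2]{DF} arrive. For a general multiplier, the $n$th term of \eqref{sol} is an $n$-fold integral, in which all factors are averaged jointly. For $v<0$ and a simple zero $t_j$ in the left half-plane, $\alpha_j(v)t_j$ is the residue of $E(e^{-sY}\mid V=v)$. So \eqref{c} also contains the equations that \cite{DF} obtains at these zeros.

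\begin{remark}\label{need}
In the four starred sections the printed hypotheses do not imply (A), and we claim the formulas only under (A). It is enough that the following have rational transforms: the threshold, given that the service time exceeds it (Sections 4.3 and 6); the interarrival time $A^{(2)}$, whose poles then enter $D$ (Section 5.4); and the service time (Section 7). In Section 7, linear dependence with coefficients at most $1$ is also enough.

No valid case of the transient equation is lost. Take $w=0$ and compare coefficients of $r$ in any equation of the form \eqref{fe} in which $L_w-e^{-sw}$ is a polynomial of bounded degree divided by $D$. Then $E(e^{-sY^+})-E(e^{-sY};V\ge0)$ is rational on the imaginary axis. By partial fractions, $P(Y\le y,V\ge0)$ for $y<0$ and $P(Y>y,V<0)$ for $y>0$ are exponential polynomials. In Sections 4.3, 5.4 and 6, this is (A).

The stationary argument of Section 7 requires $D(s)E(e^{-sY})$ to be analytic and of polynomial growth in the right half-plane. This too implies (A), since $D(s)E(e^{-sY};Y<0)$ is then entire and of polynomial growth, hence a polynomial.
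\end{remark}

\section{A nonsingular system for the constants}\label{unique}
Inserting the series into \eqref{c} fails when the points $t_jV$ are not regular, or when the resulting expectations diverge. We now give a system that is defined and nonsingular under the hypotheses of either theorem. We view reflection as a correction to the unreflected motion, as in Keilson's compensation method \cite{K}.

On the imaginary axis, $(s-t)^{-k-1}$ is the transform of the density $y^ke^{ty}/k!$ on $y>0$ if $\re t<0$, and of $-y^ke^{ty}/k!$ on $y<0$ if $\re t>0$. Hence $\rho(s)=\int e^{-sy}\eta(dy)$ for an explicit column vector $\eta$ of finite complex measures. They have exponential tails and total mass $\rho(0)=0$. Write $\eta(f):=\int f\,d\eta$. Extend $h$ by $h(x):=h(0)$ for $x<0$, and for bounded measurable $f$ on $\mathbb R$ put
\[
\mathcal Qf(x):=E\big(f(Vx+Y);V\ge0\big),\qquad \mathcal Pf(x):=\mathcal Qf(x)+qf(0)+h(x)\eta(f).
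\]
By \eqref{step} and the uniqueness of Fourier transforms,
\begin{equation}\label{split}
\mathcal Pf(x)=Ef([Vx+Y]^+)\quad(x\ge0),\qquad \mathcal Pf(x)=\mathcal Qf(x)+\text{constant}\quad(x\le0).
\end{equation}

In the transient case, let $\|f\|$ be the total variation of $f$ and put $\sigma:=|r|$. In the stationary case, let $\|f\|$ be its Lipschitz constant, and put $r:=1$ and $\sigma:=EV$. In both cases $\sigma<1$, the entries of $h$ have finite seminorm, and
\begin{equation}\label{contr}
|\eta(f)|\le\mathrm{const}\cdot\|f\|,\qquad\|r\mathcal Qf\|\le\sigma\|f\|,\qquad\|r\mathcal Pf\|\le\sigma\|f\|.
\end{equation}
The first bound holds because $\eta$ has mass zero, and the second is immediate. For the Lipschitz constant, the third follows from \eqref{split} on each half-line. For the variation, fix $(V,Y)$ in \eqref{split}. If $V\ge0$, the two half-lines contribute at most the variations of $f$ on $[Y^+,\infty)$ and on $(-\infty,Y]$. If $V<0$, they contribute at most its variation on $[0,Y^+]$. In either case the total is at most $\|f\|$.

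In the transient case, $\pi(f):=\sum_nr^nEf(W_n)$ satisfies, by \eqref{split} and \eqref{c},
\[
\pi(f)=f(w)+\frac{rq}{1-r}f(0)+c\eta(f)+r\pi(\mathcal Qf),\qquad c=r\pi(h).
\]
In the stationary case, $\pi(f):=Ef(W)$ satisfies $\pi(f)=c\eta(f)+\pi(\mathcal Qf)$ and $c=\pi(h)$. Iterating from $f=h$ gives
\begin{equation}\label{sys}
c\,(I-rM)=b,\qquad M:=\sum_{n\ge0}r^n\eta(\mathcal Q^nh),
\end{equation}
where, respectively,
\[
b=\sum_{n\ge0}r^{n+1}\Big(\mathcal Q^nh(w)+\frac{rq}{1-r}\mathcal Q^nh(0)\Big)\qquad\text{or}\qquad b=\lim_{n\to\infty}\mathcal Q^nh(0).
\]
The series for the $d\times d$ matrix $M$ converges by \eqref{contr}. In the stationary case it follows that $\pi(\mathcal Q^nh)$ converges. The limit is also that of $\mathcal Q^nh(0)$, because the functions $\mathcal Q^nh$ are uniformly bounded and their Lipschitz constants tend to $0$. Both $M$ and $b$ involve only the unreflected recursion.

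Finally, suppose that a row vector $\gamma$ satisfies $\gamma=r\gamma M$, and put $\nu(f):=\sum_nr^n\gamma\eta(\mathcal Q^nf)$. Then $\nu$ vanishes on constants and $\gamma=r\nu(h)$. Therefore, for bounded $f$ with $\|f\|<\infty$,
\[
\nu(f)=\gamma\eta(f)+r\nu(\mathcal Qf)=\nu(r\mathcal Pf).
\]
By \eqref{contr}, $|\nu(f)|=|\nu(r^n\mathcal P^nf)|\le\mathrm{const}\cdot\sigma^n\|f\|\to0$. Hence $\gamma=r\nu(h)=0$, and we have shown the following.

\begin{proposition}
Under the hypotheses of Theorem \ref{T1} or of Theorem \ref{T2}, the matrix $I-rM$ is invertible, and the constants are $c=b(I-rM)^{-1}$.
\end{proposition}

\begin{remark}
Suppose that $V<0$ is independent of $Y$, and that the zeros of $D$ are simple and lie in the left half-plane. Then $\mathcal Q=0$, and \eqref{sys} reads $c_j=rE(\alpha_jL_w(r,t_jV))$. Up to a change of unknowns, this is the transient system (18) of \cite{BLMP}, whose unique solvability is left open in Remark 2 there. In general, \eqref{sys} differs from the systems of \cite{DF}. The constants satisfy those systems whenever they are defined, but we do not assert that they are always nonsingular.
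\end{remark}

\section{Conclusion}
Reflection at zero involves only one tail of the increment, and a shift keeps an exponential polynomial in the same finite-dimensional space. Under (A), these two facts give the one-step identity \eqref{step}, from which the transient and stationary series follow by iteration. The dependence structure enters only through $K$ and $\alpha$. A natural next step is to try the same calculation on the Markov-modulated recursions of \cite{D}, where the factors become matrices.

\end{document}
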